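# The Signature of a Dynamic Graph: A Uniqueness Theorem for Message-Passing Controlled Differential Equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines exactly what a message-passing controlled differential equation can see of a dynamic graph. For a single path the answer is the Hambly–Lyons theorem, and for a static graph it is the Weisfeiler–Leman test. We prove a common extension of both, valid for all continuous edge weights of bounded variation. Four conditions on two nodes, observed at possibly different times, are shown to be equivalent: no message-passing equation separates them; no such equation with a two-dimensional hidden state separates them; their graph signatures agree; and they share a color in an equitable coloring by real trees. For undirected graphs we then obtain a complete classification. Every dynamic graph is indistinguishable from a reduced one, which is unique up to the rescheduling of independent changes and minimizes the activity of all nodes simultaneously. We also identify the exact class of targets that these equations approximate, and show that a single bilinear layer attains it.

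## 1 Introduction

Dynamic graph representation learning summarizes the history of an evolving network by one vector per node. Qin et al. [1] proposed to compute these vectors with a neural controlled differential equation (CDE) [2] driven by the adjacency matrix. Their unrestricted model, GN-CDE, is universal, but its vector field is too large to use. In practice it is replaced by message passing.

What is lost in this replacement? The expressivity theorem in [1] uses weight matrices indexed by the nodes, with one copy of the model per signature term. It does not cover the permutation equivariant version used in the experiments. Berndt et al. [3] found that equivariant versions perform much better, and argued that models should also respect changes of time parametrization. To our knowledge, the information retained by these equations has not been identified.

Two sources of loss are classical. A CDE cannot see a change that is retraced [4], and message passing cannot see a rewiring that preserves an equitable partition [5], [6]. On a dynamic graph the two interact. If a hexagon is added on six identical nodes and two disjoint triangles are then subtracted, every hidden state returns to its initial value. A third loss appears as well, because changes to disjoint edges commute. For weights of bounded variation, these effects can be interleaved on infinitely many time scales.

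In this article we show that, for undirected graphs, nothing else is lost. The main idea is to let the color of a node move in a real tree. The contributions are as follows.

- We define the signature of a dynamic graph and prove a geometric uniqueness theorem for it (Theorem 3). The same theorem shows that hidden dimension two already has full separating power, whatever the size of the graph.
- We classify undirected dynamic graphs up to indistinguishability by a normal form (Theorem 5). The normal form need not exist for directed graphs.
- We show that with a clock the classification becomes a continuous-time color refinement, which also bounds the model implemented in [1] (Theorem 6).
- We characterize the approximable targets and give a size-independent bilinear architecture that approximates all of them (Theorem 7).

### 1.1 Related Works

**Graph Embedding Learning.** Static message passing has the power of color refinement [5], [6], or equivalently of tree homomorphism counts [7]. The resulting equivalence is fractional isomorphism [8]. Equitable partitions also govern synchrony on a fixed network [9]. Temporal Weisfeiler–Leman tests are developed in [10]–[13]. They concern finitely many time-stamped events, a setting in which cancellation and rescheduling do not arise.

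**Signatures and Differential Equations.** Hambly and Lyons [4] proved that the signature determines a path of bounded variation up to tree-like equivalence, and that each class has a unique shortest representative up to parametrization. Uniqueness was extended to rough paths in [14], and new proofs appear in [15], [16]. Applied to the adjacency path, these theorems describe unrestricted vector fields, which see strictly more than message passing. We borrow from [14]–[16] the idea of combining one-forms along the running signature with the Stone–Weierstrass theorem.

Tree-indexed iterated integrals and series expansions for networks appear in [17], [18]. Our normal form has discrete antecedents in partially commutative words [19] and reversible concurrent computation [20]. Our width-two argument uses a dimension count in the spirit of [21].

### 1.2 Paper organization and notations

Section 2 gives background, Section 3 states the results, Section 4 gives examples, and Section 5 concludes. The longer proofs are in the appendices.

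A dot denotes a time derivative, $\|\cdot\|$ the Euclidean or operator norm, and $\odot$ the entrywise product. We abbreviate "almost every" to a.e.

## 2 Preliminary

### 2.1 Dynamic Graphs

A *dynamic graph* $G=(V,x,A)$ consists of a finite node set $V$, attributes $x_i\in\mathbb R^{m_0}$, and Lipschitz paths $A_{ij}:[0,T]\to\mathbb R^m$ for $i,j\in V$. The matrix-valued components $A^1,\dots,A^m$ are its *channels*. It is *undirected* if $A_{ij}=A_{ji}$. Continuous weights of bounded variation become Lipschitz after a time change, so they are covered. We write $\Omega=V\times[0,T]$.

A partition of $V$ is *equitable* for a matrix $M$ if $\sum_{j\in C}M_{ij}$ depends only on the cell $C$ and the cell of $i$.

### 2.2 Real Trees

A *real tree* is a metric space in which any two points are joined by a unique arc, and this arc is isometric to an interval. A *forest* $(K,\rho)$ is a finite disjoint union of compact rooted real trees.

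The *height* $|p|$ is the distance from $p$ to its root. We write $p|_r$ for the ancestor of $p$ at height $r$, $p\prec q$ if $p$ is a strict ancestor of $q$, and $p\wedge q$ for the highest common ancestor. Within one tree, $\rho(p,q)=|p|+|q|-2|p\wedge q|$, and every path covers the arc between its endpoints.

## 3 Methodology

### 3.1 Problem Setup

A *model of width $d$* consists of a continuous map $\zeta:\mathbb R^{m_0}\to\mathbb R^d$ and a Lipschitz map $f:\mathbb R^d\times\mathbb R^d\to\mathbb R^{d\times m}$. Its node states are the unique solution of

$$z_i(t)=\zeta(x_i)+\sum_{j\in V}\int_0^t f\big(z_i(s),z_j(s)\big)\,dA_{ij}(s).\tag{1}$$

The usual design choices are choices of channels. For an adjacency path $M$, the channel $M$ supplies $dM$, the channel $\int M\,dt$ supplies graph ODE terms, and $tI$ supplies a clock. Node signals are diagonal channels. Entrywise powers of $M$ let messages depend polynomially on the current weight.

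For $\omega,\omega'\in\Omega$, write $\omega\sim\omega'$ if $z(\omega)=z(\omega')$ for every model, where $z(i,t)=z_i(t)$. Nodes of different graphs are compared in the disjoint union. Our goal is to describe $\sim$ without reference to any model.

### 3.2 The Uniqueness Theorem

**Definition 1 (Graph signature).** A *term* is either a monomial in the attributes, including $1$, or an expression $[u,v]_a$, where $u,v$ are terms and $a$ is a channel. For a monomial $u$ set $S^u_i(t)=u(x_i)$, and define recursively

$$S_i^{[u,v]_a}(t)=\sum_j\int_0^t S_i^u(s)\,S_j^v(s)\,dA^a_{ij}(s).\tag{2}$$

The *graph signature* of $(i,t)$ is the family $S(i,t)=(S_i^u(t))_u$. The linear span of the functions $S^u$ is denoted by $\mathcal A$.

**Definition 2 (Tree coloring).** A *tree coloring* of $G$ consists of a forest $K$, Lipschitz paths $c_i:[0,T]\to K$, and a function $\kappa:K\times K\to\mathbb R^m$ with each $\kappa(p,\cdot)$ finitely supported. Each $c_i$ starts at a root, and nodes with different attributes start at different roots. Writing $h_i=|c_i|$, we require that for a.e. $t$,

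$$\sum_{j:\,c_j(t)=q}\dot A_{ij}(t)=\kappa\big(c_i(t),q\big)\,\dot h_i(t)\qquad\text{for all } i\in V,\ q\in K.\tag{3}$$

Thus the color of a node prescribes how its total weight towards each color changes per unit of height. The node may move at any speed and in either direction.

**Theorem 3 (Uniqueness).** *Let $G$ be any dynamic graph and let $\omega,\omega'\in\Omega$. The following are equivalent.*

*(a) $\omega\sim\omega'$.*

*(b) $z(\omega)=z(\omega')$ for every model of width two.*

*(c) $S(\omega)=S(\omega')$.*

*(d) $c(\omega)=c(\omega')$ for some tree coloring.*

*Moreover, there is a single tree coloring whose color classes are exactly the classes of $\sim$. For each finite subset of $\Omega$, a single model of width two separates all its inequivalent pairs.*

*Proof.* We give an overview here. Condition (3) turns (2) into an integral along a path in a tree, which depends only on the endpoint. Conversely, the signatures visited by all the nodes together form a forest, and differentiating along its branches recovers $\kappa$. The full argument is in Appendix A. In Appendix B we encode signature coordinates, one at a time, into a curve in the plane. ∎

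We call the coloring in the last part of the theorem *canonical*.

### 3.3 Reduced Dynamic Graphs

Two dynamic graphs with the same nodes and attributes are *equivalent* if every model gives each node the same final state in both. By Theorem 3, two graphs have the same multiset of final states under every model exactly when they are equivalent after a relabeling.

**Definition 4.** A dynamic graph with canonical coloring $c$ is *reduced* if:

- **(R1)** whenever $c_j(t)=c_i(s)$ with $s\le t$, the path $c_j$ is constant on $[s,t]$;
- **(R2)** for a.e. $t$, $\dot A_{ij}(t)$ depends on $i,j$ only through $c_i(t)$ and $c_j(t)$.

The *activity* of node $i$ is $\theta_i(t)=\sum_j\int_0^t\|\dot A_{ij}\|\,ds$. A graph $G'=(V,x,A')$ is a *rescheduling* of $G$ if

$$\int_0^T\psi(\theta_i,\theta_j)\,dA_{ij}=\int_0^T\psi(\theta'_i,\theta'_j)\,dA'_{ij}\tag{4}$$

for all $i,j$ and all continuous $\psi:\mathbb R^2\to\mathbb R$.

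Condition (R1) says that a color can be entered only at the moment it first appears, which excludes backtracking. Condition (R2) says that changes are spread evenly over nodes of equal color. Condition (4) says that the two graphs coincide when each node measures time by its own activity. It replaces reparametrization of a path.

**Theorem 5 (Classification).**

*(i) Every undirected $G$ is equivalent to a reduced undirected graph $G^\circ=(V,x,A^\circ)$. If $A$ is piecewise polynomial of degree at most $k$, so is $A^\circ$.*

*(ii) Two reduced undirected graphs are equivalent if and only if one is a rescheduling of the other.*

*(iii) A reduced graph minimizes every $\theta_i(T)$ over its equivalence class.*

*Hence undirected graphs $G_1,G_2$ are equivalent if and only if $G_1^\circ$ is a rescheduling of $G_2^\circ$.*

*Proof.* We keep only the colors lying between a root and a final color, and traverse each at its first appearance. The difficulty is that the shortened node histories must fit together into one undirected graph. This follows from a conservation law for the numbers of nodes crossing interacting colors. The full proof is in Appendix C. ∎

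### 3.4 Comparison to Alternative Models

The model in [1] has a clock and a deep vector field. A clock makes the classification simpler, and depth adds no separating power.

**Theorem 6.** *Suppose $A^1(t)=tI$. Then $(i,s)\sim(j,t)$ implies $s=t$. The partitions $P_t$ of $V$ induced by $\sim$ form the coarsest family such that:*

1. *$P_0$ separates different attributes;*
2. *$P_t$ refines $P_s$ whenever $s\le t$;*
3. *$P_t$ is equitable for $\dot A(t)$ for a.e. $t$.*

*Suppose also that $M$ and $\int M\,dt$ are channels. Let $\dot Z=F(t,Z)$ with $Z_i(0)=\zeta(x_i)$, where $F$ is a finite composition of Lipschitz row-wise maps, concatenations, and left multiplications by $M(t)$ or $\dot M(t)$. Then $Z(t)$ is constant on the cells of $P_t$.*

*Proof.* We have $S_i^{[1,1]_1}(t)=t$. This gives the first claim, and shows that each canonical path $c_i$ is injective. If $c_i(t)=c_j(t)$, the two paths therefore trace the same arc from the root. That arc has just one point with time coordinate $s$, which gives 2. Property 1 is immediate. Property 3 follows from (3), because $\dot h_i=\dot h_j$ a.e. on $\{h_i=h_j\}$.

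Let $(Q_t)$ be any family satisfying 1–3. Two nodes in one cell of $Q_t$ share a cell at all earlier times. Induction in (2) then shows that their integrands agree a.e. on $[0,t]$. Hence $Q_t$ refines $P_t$. The same induction, applied to the Picard iterates of $\dot Z=F(t,Z)$, proves the last claim. ∎

The last claim covers the implementation in [1] with fused matrix $M+\dot M$, when initial embeddings are regarded as attributes.

### 3.5 Approximation

Let $\mathcal G_L$ be the class of triples $(G,i,t)$, with graphs of any size, for which $\|x_j\|\le L$ and $\sum_k\|\dot A_{jk}\|\le L$ a.e., for all $j$. We topologize it as a disjoint union over $(V,i)$, using the variation norm for $A$. Consider the bilinear equation

$$dZ=\sum_{a=1}^m\big((ZW_1)\odot(dA^a\,ZW_2)\big)W_3^a,\qquad Z_i(0)=\zeta(x_i),\tag{5}$$

whose weights are $d\times d$ matrices independent of $V$.

**Theorem 7.** *Let $\mathcal K\subset\mathcal G_L$ be compact. For $\Phi:\mathcal K\to\mathbb R$, the following are equivalent.*

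*(a) $\Phi$ is continuous and constant on the classes of $\sim$.*

*(b) $\Phi$ is a uniform limit of linear readouts of models (1).*

*(c) $\Phi$ is a uniform limit of elements of $\mathcal A$.*

*(d) $\Phi$ is a uniform limit of polynomials in the outputs of finitely many uncoupled width-two models.*

*Every element of $\mathcal A$ is a linear readout of a single equation (5).*

*Proof.* Signature coordinates are continuous, by induction in (2). Lemma 8 in Appendix A gives the last assertion, the equivalence of (b) and (c), and continuity of all models. The approximants in (c) and (d) form unital algebras. By Theorem 3, each algebra separates exactly the inequivalent pairs. The Stone–Weierstrass theorem identifies both closures with (a). ∎

## 4 Examples

**One node.** The terms $[\cdots[[1,1]_{a_1},1]_{a_2}\cdots,1]_{a_k}$ give the classical signature. Condition (3) makes the driving path factor through a tree. Theorems 3 and 5 thus recover the uniqueness and reduced path theorems of [4].

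**Static graphs.** If $A(t)=tM$, each coordinate is homogeneous in $t$, so the induced partition is the same for all $t>0$. It is equitable by (3). Conversely, an equitable partition separating attributes gives a tree coloring with one interval per cell. We recover color refinement.

**Cancellation through rewiring.** In the hexagon example of Section 1, take $K=[0,1]$ and $\kappa(p,p)=2$. All six nodes climb while the hexagon is added and descend while the triangles are subtracted. The reduced graph is constant, although $A(T)\ne A(0)$.

**Commutation.** Give the nodes distinct attributes. Raise an edge $e$ by one, raise an edge $e'$, lower $e$, and lower $e'$. This path is not tree-like. If the edges are disjoint, it is nevertheless invisible: color each endpoint, in its own interval, by the increment of its edge. If the edges share a node, that node computes the nonzero area of the loop.

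**Directed graphs.** Theorem 5(i) fails without symmetry. Take $x_1=0$, $x_2=1$ and one channel. Raise $A_{22}$ by one, raise $A_{12}$ by one, and lower $A_{22}$ by one. Then $(2,T)\sim(2,0)$, while $S_1^{[1,u]}(T)=1$ for $u=[x,1]$. In an equivalent graph satisfying (R1), node 2 would have constant color. Then $S^u$ would vanish at both nodes at all times, forcing $S_1^{[1,u]}(T)=0$.

## 5 Conclusion

We have identified the information that message-passing CDEs retain about a dynamic graph. For undirected graphs, cancellation, equitable rewiring and rescheduling account for everything that is lost. The results are qualitative and give no approximation rates or separation margins. We leave open whether width one suffices, and how the classification extends to rough edge weights.

# Supplementary Materials

- **Appendix A:** Signatures and Tree Colorings
- **Appendix B:** Width Two Suffices
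- **Appendix C:** Proof of Theorem 5

## Appendix A: Signatures and Tree Colorings

We use two standard facts.

**(F1) Area formula** [22, §3.3]. For a Lipschitz real function $h$ on a compact interval and measurable $\phi\ge0$,
$$\int\phi\,|\dot h|\,dt=\int_{\mathbb R}\sum_{t\in h^{-1}(r)}\phi(t)\,dr.$$
Consequently, given a null set $B$, for a.e. $r$ the set $h^{-1}(r)$ is finite, avoids $B$, and has $\dot h\neq0$ at all its points. Also, $\dot h=0$ a.e. on the preimage of a null set. In particular, two Lipschitz functions have equal derivatives a.e. where they agree.

**(F2) Parallel tangents.** Let $\gamma,\sigma$ be curves in a normed space. Among the pairs $(s,t)$ with $\gamma(s)=\sigma(t)$ at which both derivatives exist, all but countably many have linearly dependent derivatives. Indeed, the set $\{(s,t):\gamma(s)=\sigma(t)\}$ has only countably many isolated points. At any other point, a limiting unit direction $(\alpha,\beta)$ of approach satisfies $\alpha\dot\gamma(s)=\beta\dot\sigma(t)$.

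### A.1 Equivalence of (a) and (c) in Theorem 3

**Lemma 8.**

*(i) $\mathcal A$ is an algebra. If $F,H\in\mathcal A$, then $(i,t)\mapsto\int_0^tF_i\,dH_i$ belongs to $\mathcal A$.*

*(ii) Any finite set of signature coordinates is computed by an equation (5) and, on $\mathcal G_L$, by a model (1).*

*(iii) Each state coordinate of each model is a uniform limit on $\mathcal G_L$ of elements of $\mathcal A$.*

*Proof.* (i) Identify $u$ with $S^u$ and extend the brackets bilinearly. For a monomial $w$ we have $w\cdot[u,v]_a=[w\cdot u,v]_a$. The product rule gives
$$[u,v]_a\cdot[u',v']_b=\big[u\cdot[u',v']_b,\,v\big]_a+\big[u'\cdot[u,v]_a,\,v'\big]_b.$$
Closure under products follows by induction on the total number of brackets. Finally, $\int F\,d[u,v]_a=[F\cdot u,v]_a$ and $\int F\,dw=0$.

(ii) Close the set under subterms and use its coordinates as the columns of $Z$. For the column $[u,v]_a$, let $W_1$ select $u$ and let $W_2$ select $v$. Let $W_3^a$ project onto the columns whose outer bracket has channel $a$. Then (5) is (2). By induction, each coordinate is bounded on $\mathcal G_L$. Cutting off the vector field outside a large ball therefore gives a model (1).

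(iii) On $\mathcal G_L$, consecutive Picard iterates of (1) differ by at most $C(2LT\operatorname{Lip}f)^k/k!$, with $C$ independent of the graph. So the iterates are uniformly bounded and converge uniformly. The uniform closure of $\mathcal A$ is closed under products and brackets. Approximating $\zeta$ and $f$ by polynomials on compact sets shows inductively that every iterate has its coordinates in this closure. ∎

Parts (ii) and (iii) give (a) ⇔ (c).

### A.2 Tree colorings preserve signatures

**Lemma 9.** *Let $c:[0,T]\to K$ be a Lipschitz path starting at a root, and let $h=|c|$.*

*(i) Suppose $c$ visits $p$ finitely often, always at interior times with $\dot h\ne0$. Then $\dot h>0$ at the first visit, and whenever $c(t)\ne p$,*
$$\sum_{s<t:\ c(s)=p}\operatorname{sgn}\dot h(s)=\mathbf 1\{p\prec c(t)\}.$$

*(ii) If $g$ is a function on $K$ such that $g(c)\dot h$ is integrable, then*
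$$\int_0^t g(c(s))\,\dot h(s)\,ds=\int_0^{|c(t)|}g\big(c(t)|_r\big)\,dr.$$

*Proof.* (i) The set $U$ of strict descendants of $p$ does not contain the root, and can be entered or left only through $p$. Consider a visit at time $s$. On the side of $s$ where $h<|p|$, the path lies outside $U$. For nearby $s'$ on the other side, the path between $s$ and $s'$ passes through $p\wedge c(s')$ while staying at height at least $|p|$. Hence $c(s')\in U$. So upward visits are entries and downward visits are exits.

(ii) Apply (F1) to the positive and negative parts of $g(c)\operatorname{sgn}\dot h$, and group the times in each level set by their color. By (i), for a.e. $r$ the sum is $g(c(t)|_r)$ if $r<|c(t)|$, and zero otherwise. ∎

Given a tree coloring, we show by induction that $S^u=s_u\circ c$ for some function $s_u$ on $K$. This holds for monomials, since the root determines the attribute. By (3), the integrand in (2) equals $g(c_i)\dot h_i$ a.e., where
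$$g(p)=s_u(p)\sum_q s_v(q)\,\kappa^a(p,q).$$
By Lemma 9(ii), its integral depends only on $c_i(t)$. This proves (d) ⇒ (c).

### A.3 Construction of the canonical coloring

Choose weights $w_u>0$ with $\sum_uw_u(\|S^u\|_\infty+\operatorname{Lip}S^u)<\infty$, the norms being taken over $\Omega$. Then $c_i(t)=(w_uS_i^u(t))_u$ is a Lipschitz path in $\ell^2$, so it is differentiable a.e. Let $K=c(\Omega)$. Represent each element of $\mathcal A$ by a continuous linear functional on $\ell^2$. On $K$, these functionals form a unital algebra that separates points.

**Step 1: $K$ contains no simple closed curve.** Suppose it contains one. The set $K$ has finite one-dimensional Hausdorff measure, and the length of a simple curve equals this measure of its image [23, §2.6]. So the curve has an arclength parametrization $\gamma$.

Fix $F,H\in\mathcal A$ and let $J=\int F\,dH\in\mathcal A$. Then $J(\dot c_i)=F(c_i)H(\dot c_i)$ a.e. Let $B_i$ be the set of times at which this fails, or at which $\dot c_i$ is zero or undefined. For each coordinate functional $\pi$, the set $\pi(c_i(B_i))$ is null by (F1). Applying (F1) to each $\pi\circ\gamma$ gives $\dot\gamma=0$ a.e. on $\gamma^{-1}(c_i(B_i))$.

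At a.e. remaining $s$, we have $\gamma(s)=c_i(t)$ for some $i$ and $t\notin B_i$, and $\dot\gamma(s)$ is a multiple of $\dot c_i(t)$ by (F2). In both cases $J(\dot\gamma)=F(\gamma)H(\dot\gamma)$. Integrating around the curve gives
$$\oint F(\gamma)\,H(\dot\gamma)\,ds=0.$$
The functions $F\circ\gamma$ are dense in the continuous functions on the circle, by Stone–Weierstrass. Thus $H(\dot\gamma)=0$ a.e. for every $H$, so $\gamma$ is constant. This is a contradiction.

**Step 2: $K$ is a forest.** Nodes with the same attribute start at the same point, and nodes with different attributes have disjoint trajectories. So $K$ has one compact, path-connected piece per attribute, which we root at that starting point.

By Step 1, any two points of a piece are joined by a unique arc. Let $\rho$ be its length. Every path contains an arc between its endpoints, so $\rho$ is a metric that dominates the norm distance, and the $c_i$ are still Lipschitz for it. Each piece is therefore $\rho$-compact, keeps its topology, and is a real tree. Elements of $\mathcal A$ are $\rho$-Lipschitz.

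**Step 3: the kernel.** For a.e. $t\in(0,T)$, the functions $A$ and $h_i$ are differentiable and all the identities (2) can be differentiated. For such $t$, put $\mu_{i,t}=\sum_j\dot A_{ij}(t)\,\delta_{c_j(t)}$. Then
$$\int F\,d\mu^a_{i,t}=\frac{d}{dt}\,[1,F]_a\big(c_i(t)\big)\qquad(F\in\mathcal A).\tag{6}$$
These numbers determine $\mu_{i,t}$, because $\mathcal A$ interpolates arbitrary values on finite subsets of $K$.

Suppose $\dot h_i(t)=0$. Taking the minimum over the times between $s$ and $t$, we have
$$\rho(c_i(s),c_i(t))\le h_i(s)+h_i(t)-2\min h_i=o(|s-t|).$$
So $\mu_{i,t}=0$ by (6).

Suppose $\dot h_i(t)\ne0$, and let $p=c_i(t)$. For $s$ close to $t$ on one side, $h_i(s)<|p|$. Between $s$ and $t$ the path covers all ancestors of $p$ of height at least $h_i(s)$. Hence there are times $t_\varepsilon\to t$ with $c_i(t_\varepsilon)=p|_{|p|-\varepsilon}$. For every $J\in\mathcal A$ it follows that
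$$\frac{1}{\dot h_i(t)}\frac{d}{dt}J(c_i(t))=\lim_{\varepsilon\downarrow0}\frac{J(p)-J(p|_{|p|-\varepsilon})}{\varepsilon}.$$
The right side depends only on $p$. By (6), so does $\mu_{i,t}/\dot h_i(t)$. Define $\kappa(p,q)$ as its mass at $q$, and put $\kappa(p,\cdot)=0$ for all $p$ not arising in this way.

Now (3) holds, and colors agree exactly when signatures do. This proves (c) ⇒ (d) and the existence of the canonical coloring.

## Appendix B: Width Two Suffices

Fix $G$, a finite set $\Omega_0\subset\Omega$, and a continuous $\zeta:\mathbb R^{m_0}\to\mathbb R^2$ that is injective on the attributes of $G$. Let $\lambda$ be Lebesgue measure on each $\{i\}\times[0,T]$, plus a unit atom at each point of $\Omega_0$. For a smooth, compactly supported $f$ of width two, with solution $z^f$, define
$$o_u(f,\omega)=\max\big\{|S^u(\omega')-S^u(\omega)|:\ z^f(\omega')=z^f(\omega)\big\},\qquad E_u(f)=\int o_u(f,\omega)\,d\lambda(\omega).$$
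These quantities measure how far $z^f$ is from determining $S^u$. By compactness of $\Omega$, $o_u$ is bounded and jointly upper semicontinuous, using the $C^1$ norm on $f$. By Fatou's lemma, $E_u$ is upper semicontinuous.

**Lemma 10.** *For every finite set $U$ of terms and every $\delta>0$, there is such an $f$ with $\|f\|_{C^1}<\delta$ and $E_u(f)<\delta$ for all $u\in U$.*

*Proof.* Assume $U$ is closed under subterms, and induct on the number of its non-monomial terms. If there are none, take $f=0$. Otherwise remove a maximal term $w=[u,v]_a$ to obtain $U'$. Put $H=S^w$ and $\varepsilon=\delta/(2\lambda(\Omega))$. Let $f$ satisfy the lemma for $U'$ with a tolerance $\eta<\min(\delta,1)$, to be fixed below. Constants $C$ depend only on $G$ and $U$.

*Decoding the subterms.* The function $y\mapsto\max\{S^u(\omega):z^f(\omega)=y\}$ is Borel on $z^f(\Omega)$. Its composition with $z^f$ differs from $S^u$ by at most $o_u$. Approximating it in $L^1$ of the image of $\lambda$, we obtain $\phi_u\in C_c^\infty(\mathbb R^2)$ with
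$$\|\phi_u\|_\infty\le\|S^u\|_\infty,\qquad\int|\phi_u(z^f)-S^u|\,d\lambda<\eta.$$
Choose $\phi_v$ likewise. Then
$$\widetilde H_i(t)=\sum_j\int_0^t\phi_u(z_i^f)\,\phi_v(z_j^f)\,dA^a_{ij}$$
satisfies $\|\widetilde H-H\|_\infty\le C\eta$.

*Perturbing the model.* For $\xi\in\mathbb R^2$, let $f_\xi$ be obtained by adding $\phi_u(z)\phi_v(z')\,\xi$ to column $a$ of $f(z,z')$. Its solution $z^\xi$ is differentiable in $\xi$, with derivative jointly continuous in $(\xi,\omega)$. At $\xi=0$ this derivative $W$ solves
$$W_i(t)=\widetilde H_i(t)I+\sum_{j,b}\int_0^t\big(\partial_1f^b\,W_i+\partial_2f^b\,W_j\big)\,dA^b_{ij},$$
where the derivatives of $f$ are evaluated at $(z_i^f,z_j^f)$. Since $\|f\|_{C^1}<\eta$, Gronwall's inequality gives $\|W-HI\|_\infty\le C\eta$.

Fix $\eta$ with $C\eta<\varepsilon/8$. For all $\xi$ in a small disc $D$ about $0$, we then have
$$\|D_\xi z^\xi-HI\|_\infty\le\varepsilon/4,\qquad\|f_\xi\|_{C^1}<\delta,\qquad E_{u'}(f_\xi)<\delta\quad(u'\in U').$$

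*Counting collisions.* Fix $\omega$ and a node $j$. Call $(\xi,s)\in D\times[0,T]$ a *collision* if $z_j^\xi(s)=z^\xi(\omega)$ and $|H_j(s)-H(\omega)|\ge\varepsilon$.

Let $(\xi_1,s_1)$ and $(\xi_2,s_2)$ be collisions. The map $\xi\mapsto z_j^\xi(s_1)-z^\xi(\omega)$ vanishes at $\xi_1$. Its derivative is within $\varepsilon/2$ of $(H_j(s_1)-H(\omega))I$ throughout $D$. Hence
$$\tfrac{\varepsilon}{2}\|\xi_1-\xi_2\|\le\|z_j^{\xi_2}(s_1)-z^{\xi_2}(\omega)\|=\|z_j^{\xi_2}(s_1)-z_j^{\xi_2}(s_2)\|\le C\delta\,|s_1-s_2|.$$
The parameters $\xi$ occurring in collisions thus form a Lipschitz image of a subset of $[0,T]$, which has zero area.

By Fubini's theorem, for a.e. $\xi\in D$ we have $o_w(f_\xi,\omega)<\varepsilon$ for $\lambda$-a.e. $\omega$. Any such $\xi$ has $E_w(f_\xi)<\delta$. ∎

For each inequivalent pair in $\Omega_0$, choose a signature coordinate that separates it. Apply Lemma 10 to these coordinates, with $\delta$ smaller than all the gaps. Since $o_u(f,\omega)\le E_u(f)$ for $\omega\in\Omega_0$, the resulting model separates all these pairs. This gives (b) ⇒ (a). The converse is immediate, so Theorem 3 is proved.

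## Appendix C: Proof of Theorem 5

Given the canonical coloring, let $\gamma_i$ be the arc from the root to $c_i(T)$, and let $N(p)=\#\{i:p\in\gamma_i\}$.

### C.1 A conservation law

Let $G$ be undirected. Let $n_t(p)$ be the number of nodes of color $p$ at time $t$, and call $p$ *present* if $n_t(p)>0$. Let $\tau(p)$ be the first time at which $p$ is present.

By (F1) and (F2), there is a set $\mathcal T\subset(0,T)$ of full measure with these properties:

- At each $t\in\mathcal T$, (3) holds and all nodes of color $p$ have the same velocity $\dot h_i(t)$, denoted by $v_t(p)$.
- If $s,t\in\mathcal T$ and $(h_i,h_j)(s)=(h_{i'},h_{j'})(t)$, then the two derivative vectors are linearly dependent.

Call a color *regular* if it is present only finitely often, always at times in $\mathcal T$ and with nonzero velocity. By (F1), the heights of the other colors form a null set. So for a.e. $t\in\mathcal T$, every present color with nonzero velocity is regular. Call these times *good*.

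**Lemma 11.** *Let $p$ be present at a good time $t$, with $v_t(p)\kappa(p,q)\ne0$. Then $p$ and $q$ are present at exactly the same times, and*
$$N(p)\,v_t(p)\,\kappa(p,q)=N(q)\,v_t(q)\,\kappa(q,p).\tag{7}$$

*Proof.* By (3), $q$ is present at $t$. If both colors are present at $s\in\mathcal T$, summing $\dot A_{ij}=\dot A_{ji}$ over the two color classes gives
$$n_s(p)\,v_s(p)\,\kappa(p,q)=n_s(q)\,v_s(q)\,\kappa(q,p).\tag{8}$$
Taking $s=t$ shows $v_t(q)\kappa(q,p)\neq0$. So both colors are regular. Whenever one is present it has nonzero velocity, and (3) forces the other to be present.

By the second property of $\mathcal T$, the ratio $v_s(q)/v_s(p)$ is the same at all these times. It is positive, because first visits are upward by Lemma 9(i). By (8), the ratio $n_s(q)/n_s(p)$ is also constant. Summing Lemma 9(i) over the nodes gives
$$N(p)=\sum_sn_s(p)\operatorname{sgn}v_s(p),\qquad N(q)=\sum_sn_s(q)\operatorname{sgn}v_s(q).$$
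Hence $N(p)/n_t(p)=N(q)/n_t(q)$. Multiplying (8) at $s=t$ by this number proves (7). ∎

### C.2 Existence of the reduced graph

Let $b_i(t)$ be the highest point of $\gamma_i$ visited by any node up to time $t$. Its height is
$$k_i(t)=\max\{|c_j(s)\wedge c_i(T)|:\ s\le t,\ x_j=x_i\}.$$
So $b_i$ is a Lipschitz path that climbs monotonically from the root to $c_i(T)$. It has two further properties.

**(P1)** If $\tau(p)=t$, then $b_j(t)=p$ for exactly the $N(p)$ nodes with $p\in\gamma_j$. This holds because strict descendants of $p$ first appear strictly later than $p$.

**(P2)** For a.e. $t$, $\dot k_i(t)$ equals $v_t(b_i(t))$ if $\tau(b_i(t))=t$, and is zero otherwise. In the first case $b_i(t)=c_j(t)$ for some $j$, and (F1) applies to $k_i$ and $h_j$. In the second case $b_i$ is constant on $[\tau(b_i(t)),t]$.

Define $A^\circ(0)=A(0)$ and
$$\dot A^\circ_{ij}(t)=\frac{\dot k_i(t)\,\kappa\big(b_i(t),b_j(t)\big)}{N(b_j(t))}.\tag{9}$$
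Where $\dot k_i\ne0$, (P2) and (3) express the numerator a.e. as
$$\sum_{j':\ c_{j'}(t)=b_j(t)}\dot A_{i'j'}(t),\qquad\text{for any } i' \text{ with } c_{i'}(t)=b_i(t).\tag{10}$$
So (9) is measurable and essentially bounded, and $A^\circ$ is Lipschitz.

Fix a good time at which (P2) holds. Put $p=b_i(t)$ and suppose $\dot k_i(t)\kappa(p,q)\ne0$. Then $\tau(p)=t$. Lemma 11 gives $\tau(q)=t$ and, since $N(p)>0$, also $N(q)>0$. By (P1) and (P2), exactly $N(q)$ nodes have $b_j(t)=q$, and each has $\dot k_j(t)=v_t(q)$. For these nodes, (7) says that $\dot A^\circ_{ij}=\dot A^\circ_{ji}$. This covers every nonzero entry, so $G^\circ$ is undirected. Summing (9) over these nodes gives
$$\sum_{j:\,b_j(t)=q}\dot A^\circ_{ij}(t)=\kappa(b_i(t),q)\,\dot k_i(t).$$
This identity also holds when its right side is zero, since then every summand vanishes.

Thus $c$ and $b$ together form a tree coloring of the disjoint union of $G$ and $G^\circ$. As $b_i(T)=c_i(T)$, Theorem 3 shows that the graphs are equivalent. Every value of $b$ is a value of $c$, and $c$ is canonical, so $b$ is canonical for $G^\circ$.

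Suppose $b_j(t)=b_i(s)=p$ with $s\le t$. Then $p\in\gamma_j$ and $\tau(p)\le s$, so $b_j=p$ on $[s,t]$. This is (R1). Condition (R2) follows from (9) and (P2).

**Piecewise polynomial weights.** In this case all signature coordinates are polynomial on each piece. By the Hilbert basis theorem, $\sim$ is a semialgebraic relation. The conditions $c_i(t)=c_j(t)$, $\tau(c_j(t))=t$ and $c_j(t)\in\gamma_i$ are first-order definable from it. For the last one, note that $p\notin\gamma_i$ exactly when there are $s_1\le s_2$ with $c_i(s_1)=c_i(s_2)$ such that all visits of $i$ to $p$ lie in $(s_1,s_2)$.

By the Tarski–Seidenberg theorem, $[0,T]$ splits into finitely many intervals on which these conditions have constant truth values. On each, (9), (10), (P1) and (P2) express $\dot A^\circ_{ij}$ a.e. as a fixed linear combination of entries of $\dot A$. This completes (i).

### C.3 Minimality and uniqueness

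Let $G$ be reduced and let $G'$ be equivalent to it. Use the canonical coloring of their disjoint union, writing $c_i,c'_i$ for the paths in the two graphs. The arcs $\gamma_i$ and the counts $N$, taken within either graph, are the same.

For $s<t$, the point $c_i(s)\wedge c_i(t)$ is visited by $i$ during both $[0,s]$ and $[s,t]$. By (R1) it equals $c_i(s)$. So $c_i$ climbs $\gamma_i$ monotonically.

Put $\bar\kappa(p)=\sum_q\|\kappa(p,q)\|$ and $\Theta(p)=\int_0^{|p|}\bar\kappa(p|_r)\,dr$. By (3) and (R2), $\dot\theta_i=\bar\kappa(c_i)\dot h_i$ a.e. In $G'$, the triangle inequality gives $\dot\theta'_i\ge\bar\kappa(c'_i)|\dot h'_i|$. Lemma 9(ii) yields
$$\theta_i=\Theta\circ c_i,\qquad\theta'_i(T)\ge\Theta(c'_i(T))=\theta_i(T).$$
This proves (iii).

Now suppose both graphs are reduced and undirected. We claim that for a.e. $t$, if $\dot h_i(t)\kappa(c_i(t),q)\ne0$, then the nodes of $G$ with color $q$ at time $t$ are exactly those with $q\in\gamma_j$.

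By (3), some $j'$ of color $q$ has $\dot A_{j'i}=\dot A_{ij'}\ne0$. By (R2), the corresponding sum in (3) for $j'$ has equal nonzero terms, so $\dot h_{j'}(t)\ne0$. By (R1), no node of $G$ had color $q$ before $t$. A node with $q\in\gamma_j$ therefore visits $q$ at some time $t'\ge t$, and (R1) places it at $q$ already at time $t$. The reverse inclusion holds because $c_j(t)\in\gamma_j$. This proves the claim.

Fix $i,j,\psi$, and define for $p\in\gamma_i$
$$g(p)=\sum_{q\in\gamma_j}\psi\big(\Theta(p),\Theta(q)\big)\frac{\kappa(p,q)}{N(q)}.$$
By the claim, only $q=c_j(t)$ can contribute to $g(c_i(t))\dot h_i(t)$, and if it does, exactly $N(q)$ nodes have that color. So (3) and (R2) give $g(c_i)\dot h_i=\psi(\theta_i,\theta_j)\dot A_{ij}$ a.e. By Lemma 9(ii),
$$\int_0^T\psi(\theta_i,\theta_j)\,dA_{ij}=\int_0^{|c_i(T)|}g\big(c_i(T)|_r\big)\,dr.$$
The right side is the same for $G$ and $G'$, which proves (4).

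### C.4 Rescheduling preserves the signature

Let $\nu_{ij}$ be the image of the measure $dA_{ij}$ under $(\theta_i,\theta_j)$. Condition (4) says that these measures agree for $G$ and $G'$. Define bounded Borel functions on $[0,\infty]$ by $F_i^u=u(x_i)$ for monomials, and by
$$F_i^{[u,v]_a}(r)=\sum_j\int_{\{r_1\le r\}}F_i^u(r_1)\,F_j^v(r_2)\,d\nu^a_{ij}(r_1,r_2).$$
The path $A_{ij}$ is constant on every interval on which $\theta_i$ is constant. Induction in (2) therefore gives $S_i^u(t)=F_i^u(\theta_i(t))$. In particular, $S_i^u(T)=F_i^u(\infty)$ depends only on the attributes and the measures $\nu_{ij}$. By Theorem 3, reschedulings are equivalent. This completes (ii) and the proof of Theorem 5. ∎
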